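\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\reg}{\mathrm{regular}}

\begin{document}

\title{\textbf{Revenue Gains from Costlier Learning\\ in Auctions with Private Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a seller can profit when learning becomes more expensive for
every bidder. The setting is the two-stage auction of \citet{Ozbek}: values
are binary, $n$ i.i.d.\ bidders have independent private priors and
learning-cost scales, and the seller assigns and enforces experiments. If the
prior is common, a proportional increase in learning costs never raises
optimal revenue. With two priors it can do so, for every $n\ge2$. Our main
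result determines the largest possible gain. Over all type distributions,
compact experiment menus, and proportional cost increases, the supremum of
the factor by which optimal revenue rises is $\Theta(\sqrt{\log n})$. The
lower bound uses three experiments with binary signals. The upper bound
covers coordinated experiment assignments, subsidies, and arbitrary
continuation rules.
\end{abstract}

\section{Introduction}

Suppose that the fees of the lawyers and accountants who carry out due
diligence double. The reports they produce are unchanged, and the owner of a
firm for sale receives none of the fees. Every potential buyer is now a
weakly worse customer. Can the owner be better off?

We study this question in the model of \citet{Ozbek}. Each bidder has a
binary value. She privately knows her prior $s$ and, independently, a cost
scale $r$. The seller assigns experiments and then runs a continuation
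mechanism. We let experiment $\pi$ cost $\lambda rC(\pi)$ and write
$R(\lambda)$ for optimal revenue. Two considerations suggest that $R$ is
nonincreasing. First, experiments are enforceable, so the seller does not
need high costs to discourage unwanted learning. Second, in Ozbek's revenue
representation, learning costs are subtracted with the nonnegative weight
$r+F_r(r)/f_r(r)$.

This reasoning omits the rents that link different priors. A cheap contract
meant for a pessimistic bidder with low costs also attracts optimistic
bidders. If the contract requires expensive learning, optimists with high
costs stay away from it and can be charged more. The difficulty is to decide
how much of this effect the seller could have obtained anyway, since she
already controls experiments, allocation probabilities, and payments.

Our first contribution is an upper bound. With $n$ bidders, for all
distributions and experiment menus in the model and all $\lambda\ge1$,
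\[
R(\lambda)\le K\sqrt{\log n}\;R(1),
\]
where $K$ is a universal constant. The proof gives the seller two
substitutes for expensive learning. She can collect the former learning
expenditure as a fee. Alternatively, she can lower the winning probability
in contracts that involve much learning. At least one substitute always
performs well enough, and balancing them produces the square root.

Our second contribution shows that this order is exact. We construct markets
with binary signals and three experiments in which a proportional cost
increase multiplies optimal revenue by a constant times $\sqrt{\log n}$.
Thus the gain is bounded for each number of bidders, but has no bound that
is uniform in that number. A separate example shows that a large market is
not needed for a gain. For every $n\ge2$, two priors and one informative
experiment give a factor arbitrarily close to $13/12$ or larger. With a
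common prior there is never a gain.

The closest work is \citet{Ozbek}, who characterizes and approximates
optimal revenue for a given cost function. We use his model, his cost-type
envelope, and his reduction to bounded payments. Private information costs
were studied earlier by \citet{LuYe}. In the sale of several goods,
\citet{HartReny} show that revenue can fall when values rise.
\citet{RW} bound this effect by a constant for a subadditive buyer with
independent items, and show that it is unbounded for two correlated items.
\citet{Yao} extends the constant bound to many fractionally subadditive
bidders. Here the effect is unbounded although all private information is
independent. Our lower bound borrows from \citet{HartNisan} the use of types
at widely separated scales that contribute equally to revenue.

The source of the gain is related to screening through ordeals \citep{NZ}.
\citet{Yang} shows that, under separability and a condition on surplus, a
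wasteful instrument is useless when its cost is independent of a
one-dimensional productive type. His theorem does not apply here, because
$r$ also governs the cost of productive learning. Our proofs use a
sequential rounding of ex ante allocations in the manner of \citet{Alaei},
and the price-scaling argument of \citet[Lemma~3.1]{CTT}. Lowering winning
probabilities is a form of the deliberate damage studied by \citet{DM}.

Section~\ref{sec:env} describes the model. Section~\ref{sec:rev} gives two
benchmarks and the tools for constructing auctions. Section~\ref{sec:main}
states the matching bounds, Section~\ref{sec:example} contains the two-prior
example, and Section~\ref{sec:concl} concludes. All proofs are in the
Appendix.

\section{Environment and mechanisms}\label{sec:env}

\subsection{Types and experiments}

One object is for sale to $n\ge2$ risk-neutral bidders. A bidder's value is
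$V\in\{a,b\}$, where $0\le a<b$. Her private type is
$\theta=(s,r)\in[0,1]^2$, where $s=\Pr(V=b)$. Put $\mu_s=a+s(b-a)$. Types
are i.i.d.\ with law $F_s\times F_r$, and values are independent given
types. The law $F_s$ is arbitrary, with support $\mathcal S$. The law $F_r$
has a continuous and strictly positive density $f_r$ on $[0,1]$, and we use
$F_r$ for both the measure and its distribution function. The type space is
$\Theta=\mathcal S\times[0,1]$.

An experiment $\pi$ is a kernel from $\{a,b\}$ to a finite signal set $Y$
with $|Y|\ge2$. The set $\Pi$ of available experiments is compact, and
$C:\Pi\to\mathbb R_+$ is continuous. There is an uninformative
$\pi^0\in\Pi$ with $C(\pi^0)=0$. Signals are independent across bidders
given values and experiments. We write $T$ for a bidder's posterior mean
value. Her utility is the value she receives, less her payment, less
$\lambda rC(\pi)$. The multiplier $\lambda\ge1$ is publicly known.

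\subsection{Admissible mechanisms}

Bidders first report types. The seller then draws an experiment profile from
a Borel kernel that may depend on all reports. Each bidder must conduct her
assigned experiment and no other. She sees her own experiment and signal,
and reports a label in $Y$. Allocation probabilities $p_i\ge0$, with
$\sum_ip_i\le1$, and signed payments $P_i$ are Borel functions of all
reports and experiments.

A mechanism is \emph{admissible at $\lambda$} if payments are integrable,
both under truthful play and after each unilateral deviation, and the
following holds for every type in $\Theta$ against truthful opponents.
Reporting truthfully at both stages gives nonnegative expected utility, and
no joint misreport of type and signal gives more. This is the class
$\mathcal M^0$ of \citet{Ozbek} for the cost function $\lambda C$. Let
$R(\lambda)$ be the supremum of expected revenue over it. By Lemma~2 of that
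paper, the supremum is unchanged if we require
$|P_i|\le5b+2\lambda\max C$. We therefore take payments to be bounded.

If $R(1)=0$, no posted price earns revenue. Then $\mu_s=0$ almost surely and
$R(\lambda)=0$ for all $\lambda$. We exclude this case and define
\[
\Gamma_n:=\sup\frac{R(\lambda)}{R(1)},
\]
where the supremum is over all environments with $n$ bidders and all
$\lambda\ge1$. Throughout, $L:=\ln(4n)$ and $E[X;A]:=E[X\mathbf 1_A]$. The
letter $K$ denotes a universal constant that may change from line to line.

\section{Revenue and the cost of learning}\label{sec:rev}

\subsection{Two benchmarks}

\begin{prop}\label{prop:bench}
For every $\lambda\ge1$, $R(\lambda)\le\lambda R(1)$. If $\mathcal S$ is a
singleton, then $R(\lambda)\le R(1)$.
\end{prop}

Any gain therefore requires private priors. It also requires private costs:
a seller who observed $r$ could reproduce the higher cost by charging the
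fee $(\lambda-1)rC(\pi)$.

\subsection{Posted menus}

A \emph{contract} $A$ consists of a lottery over $\Pi$ and, for each
experiment and each label in $Y$, an allocation probability $x\in[0,1]$ and
a payment $h$. Both are bounded Borel functions. Let $c(A)$ be the
expectation of $C$ under the lottery. A \emph{plan} $\sigma$ is a Borel rule
that selects a label after each experiment and signal. Given a contract and
a plan, $E_s$ denotes expectation under prior $s$. In an \emph{option with
strike $z$}, one label gives $(x,h)=(1,z)$ and the others give $(0,0)$. A
\emph{menu} is a set of contracts. It always includes the null contract,
which assigns $\pi^0$ and has $x=h=0$.

\begin{lem}\label{lem:menu}
Fix a finite menu and $\eta\in(0,1]$. Let each type choose, in a Borel way,
a contract and plan that maximize $\eta E_s[Vx-h]-\lambda rc(A)$. Let
$\alpha$ and $m$ be the resulting ex ante expectations of $x$ and $h$.
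\begin{enumerate}
\item[(i)] If $n'\in\{1,\dots,n\}$ and $(1-\alpha)^{n'-1}\ge\eta$, then
$R(\lambda)\ge n'\eta m$.
\item[(ii)] If $\eta=1/2$ and $h\ge zx$ throughout the menu for some $z>0$,
then $R(\lambda)\ge\min\{nm/2,\,z/4\}$.
\end{enumerate}
\end{lem}

This lemma limits what a menu can extract from one bidder when learning is
cheap. Put
\[
\tau:=5R(1),\qquad \rho:=\tau/n .
\]
We treat $\tau$ as the opportunity cost of the object and $\rho$ as the unit
of revenue per bidder. Define
\[
W_z(s,r):=\sup_{\pi\in\Pi}\bigl\{E_s[(T-z)^+]-2rC(\pi)\bigr\},
\qquad W:=W_\tau .
\]
Then $0\le W\le\mu_s$, and $W$ is nonincreasing in $r$. Every contract and
plan satisfy
\begin{equation}\label{eq:W}
E_s[(V-\tau)x]\le W(s,r)+2rc(A).
\end{equation}
For a menu with nonnegative payments and $\varepsilon\in(0,1]$, let
\[
u_\varepsilon(s,r):=\sup_{A,\sigma}
\bigl\{E_s[(V-\tau)x-\varepsilon h]-2rc(A)\bigr\}.
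\]
Note that $u_\varepsilon\ge u_1\ge0$.

\begin{lem}\label{lem:scale}
\begin{enumerate}
\item[(i)] Every menu with nonnegative payments, finite or not, satisfies
$E[u_\varepsilon-u_1]\le\rho\ln(1/\varepsilon)$.
\item[(ii)] $E[W_z]\le\rho\ln(b/z)$ for $\tau\le z\le b$.
\item[(iii)] $z\Pr(W\ge z)\le\rho$ for $z>0$, and
$z\Pr(\mu_s\ge z)\le\rho$ for $z\ge\tau$.
\end{enumerate}
\end{lem}

Part (i) says that bidders cannot gain much from a uniform discount, because
otherwise some intermediate discount would earn more than $R(1)$. It allows
us to evaluate a menu without determining which contract each type selects.

\section{The largest gain from costlier learning}\label{sec:main}

\subsection{An upper bound for all environments}

\begin{thm}\label{thm:upper}
There is a universal constant $K$ such that, in every environment of
Section~\ref{sec:env} and for every $\lambda>1$,
\[
R(\lambda)\le K\min\Bigl\{\sqrt L,\ \ln L+\frac{L}{\ln\lambda}\Bigr\}R(1),
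\qquad L=\ln(4n).
\]
\end{thm}

To see where the square root comes from, fix a mechanism at $\lambda$. Let
$t$ be a type's payment net of the opportunity cost of the object. Let her
\emph{outlay} $\omega$ be $t$ plus her learning expenditure. After setting
aside types who contribute $O(\rho\ln L)$ in total, we divide the rest at a
threshold $\gamma$ for the ratio $t/\omega$.

If $t<\gamma\omega$, most of the outlay is spent on learning. When learning
is cheap, the seller can try to collect the entire outlay. Independence of
$s$ and $r$ lets her offer the contracts of one cost type to a whole group
of cost types. This recovers total outlay up to a factor of order
$1+L/\ln\lambda$.

If $t\ge\gamma\omega$, the seller instead tries to preserve the original
sorting. She multiplies the allocation and payment in a contract with
learning requirement $q$ by $\exp(-q^2/z^2)$, for randomly placed scales
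$z$. This loses a factor of order $\gamma^{-1/2}\ln(24/\gamma)\ln\lambda$.
With $\gamma=\ln\lambda/\sqrt L$, both groups contribute $O(\rho\sqrt L)$.
Small multipliers are covered by Proposition~\ref{prop:bench}.

\subsection{A matching lower bound}

\begin{thm}\label{thm:lower}
Let $J\ge2$ be an integer and let $n\ge2^{7J^2}$. There is an environment
with $n$ bidders, values in $\{0,1\}$, $J$ priors, binary signals, and three
experiments in which
\[
R(16^J)\ge\frac{J}{160}\,R(1).
\]
Together with Theorem~\ref{thm:upper}, this gives
$\Gamma_n=\Theta(\sqrt{\log n})$.
\end{thm}

The construction has $J$ priors and $J$ clusters of cost types. A bidder
with the $j$th prior can afford to learn only if her cost is in cluster $j$
or below, and lower clusters are rarer. Priors and costs are therefore
closely associated among bidders who learn, although they are independent in
the population. When learning is cheap, these bidders are almost indifferent
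to its cost, and the seller earns about as much as from one price. When it
is expensive, she sustains $J$ prices by attaching more learning to the
lower ones. Adjacent priors differ by a factor $2^{7J}$, which explains the
market size $2^{7J^2}$.

\section{Economic implications: a gain with two priors}\label{sec:example}

Theorem~\ref{thm:lower} is an asymptotic statement, and we have not
optimized its constants. The same force operates with two bidders.

Let $V\in\{0,1\}$ and let $\delta>0$ be small. A bidder is an
\emph{optimist}, with $s=1$, with probability $3\delta/2$. Otherwise she is
a \emph{pessimist}, with $s=\delta$. Besides $\pi^0$ there is one test. It
has $C=1$, $\Pr(+\mid V=1)=1$, and $\Pr(+\mid V=0)=\delta$. A positive
result therefore raises a pessimist's posterior to about $1/2$. Call costs
in $[0,\delta^3]$ \emph{low} and costs in $[\delta,2\delta]$ \emph{high}.
Let $F_r$ give these intervals probabilities $1/2$ and $1/2-\delta$.

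\begin{prop}\label{prop:example}
Fix $n\ge2$. As $\delta\to0$,
\[
R(1)\le\Bigl(\frac32+o(1)\Bigr)n\delta,
\qquad
R(1/\delta)\ge\Bigl(\frac{13}8-o(1)\Bigr)n\delta .
\]
Hence $\Gamma_n\ge13/12$ for every $n\ge2$.
\end{prop}

The seller would like to charge about $1/2$ after a test and about $1$
without one. At $\lambda=1$, high costs already make testing pessimists
unprofitable, but they are too small to keep any optimist from taking the
test to obtain the lower price. At $\lambda=1/\delta$, high-cost optimists
prefer to pay the full price. Low-cost pessimists still test, so the seller
gains on one margin and loses almost nothing on the other.

\section{Conclusion}\label{sec:concl}

When both priors and learning costs are private, the cost of learning also
sorts bidders. A seller who controls all experiments may then oppose an
innovation that makes every experiment proportionally cheaper. In the
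binary-value model, the largest factor she can lose from such an innovation
is of order $\sqrt{\log n}$.

We have not determined $\Gamma_n$ for any fixed $n$. Our upper bound is for
proportional changes, and we do not know whether it extends to every
pointwise increase in $C$. It would also be useful to find conditions on
nondegenerate distributions under which $R$ is nonincreasing.

\appendix
\section{Proofs}

\subsection{Benchmarks and posted menus}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Take a mechanism admissible at $\lambda$ and divide its allocation
probabilities and payments by $\lambda$. At multiplier $1$, each strategy
now gives $1/\lambda$ times its former payoff. The new mechanism is thus
admissible at $1$, which proves the first claim.

Now let $\mathcal S$ be a singleton and return to the original mechanism.
For a given bidder, let $c(r)$ be the expectation of $C$ after report $r$,
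and let $U(r)$ be truthful utility. By Lemma~1 of \citet{Ozbek}, $c$ is
nonincreasing and $U(r)=U(1)+\lambda\int_r^1c$, with $U(1)\ge0$. Before
learning costs, report $r'$ gives at most $U(r')+\lambda r'c(r')$, and
truthful signal reports attain this. After report $r'$, add the nonnegative
fee
\[
U(1)+(\lambda-1)\Bigl(r'c(r')+\int_{r'}^1c\Bigr).
\]
At multiplier $1$, the best payoff of type $r$ from report $r'$ is then
$\int_{r'}^1c+(r'-r)c(r')$. This is at most $\int_r^1c$, with equality at
$r'=r$. The mechanism is admissible at $1$ and earns weakly more.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Borel optimal choices exist because the menu and $Y$ are finite. Give
bidders $i>n'$ the null contract. For $i\le n'$, take the contract and plan
chosen by her reported type. Draw her experiment from that contract,
independently across bidders, and apply the plan to her reported signal.
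This produces a pair $(x_i,h_i)$. Set
\[
p_i=\frac{\eta}{(1-\alpha)^{i-1}}\;x_i\prod_{j<i}(1-x_j),
\qquad P_i=\eta h_i .
\]
The first factor is at most one, so $\sum_ip_i\le1$. Against truthful
opponents, the product has mean $(1-\alpha)^{i-1}$ and is independent of
bidder $i$'s variables. Each of her strategies therefore gives
$\eta E_s[Vx-h]-\lambda rc(A)$ for some contract and plan. Truthful play
attains the maximum, which is nonnegative. Revenue is $n'\eta m$, proving
(i).

For (ii), take $n'=\min\{n,1+\lfloor1/(2\alpha)\rfloor\}$, with $n'=n$ if
$\alpha=0$. Then $(1-\alpha)^{n'-1}\ge1/2$. If $n'<n$, then
$n'm/2\ge m/(4\alpha)\ge z/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Apply Lemma~\ref{lem:menu}(ii) with $\lambda=1$ and $z=\tau$. Since
$\tau/4>R(1)$,
\begin{equation}\label{eq:m}
m\le2R(1)/n\le\rho\quad\text{for every finite menu with }h\ge\tau x .
\end{equation}

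(i) First let the menu be finite. Replace its payments by
$\tau x+\varepsilon h$, and let $\bar h_\varepsilon$ be the ex ante
expectation of $h$ under optimal choices. By \eqref{eq:m},
$\varepsilon\bar h_\varepsilon\le\rho$. The function
$\varepsilon\mapsto E[u_\varepsilon]$ is convex and Lipschitz, and
$-\bar h_\varepsilon$ is a subgradient. Integration gives the claim.

In a general menu, each contract and plan give a payoff that is affine in
$(s,r)$. A supremum of continuous functions on $\Theta$ is the supremum of a
countable subfamily. Hence $u_\varepsilon$ and $u_1$ are pointwise limits of
their counterparts along one sequence of finite submenus. All these
functions lie in $[0,b]$, so bounded convergence applies.

(ii) Offer options with strike $z\ge\tau$ on a finite subset of $\Pi$. By
\eqref{eq:m}, the probability of exercise is at most $\rho/z$. Its negative
is a subgradient in $z$ of the corresponding $E[W_z]$. Integrate up to $b$,
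where $W_b=0$, and pass to the limit as in (i).

(iii) Offer options with strike $\tau$ and a fee $z'\in(0,z)$ on finite
subsets of $\Pi$. In the limit, \eqref{eq:m} gives $z'\Pr(W>z')\le\rho$. Let
$z'\uparrow z$. For the last claim, offer the option on $\pi^0$ with strike
$z$, and break ties in favor of purchase.
\end{proof}

\subsection{Interim contracts}\label{app:interim}

Fix a mechanism admissible at $\lambda$ and a bidder. Given her type report
and her experiment, the law of her opponents' types, experiments, and
signals does not depend on her true type, value, or signal. Averaging over
that law turns each report $\theta$ into a contract, with coordinates that
are jointly Borel in $\theta$ and $\pi$.

For each experiment, subtract from each label's payment the smallest payment
over labels. Call the result the \emph{surcharge} $k\ge0$. Let the
\emph{fee} $f(\theta)$ be the expectation of that smallest payment over
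experiments. Then $f(\theta)+k$ has the same expectation as the original
payment under every prior and plan. Some label always has $k=0$. Optimality
of truthful signal reports therefore gives
\begin{equation}\label{eq:k}
0\le k\le T\quad\text{almost surely under truthful play.}
\end{equation}

Let $c(\theta)$ be the expectation of $C$ and put
$q(\theta)=\lambda c(\theta)$. Under truthful play by $\theta=(s,r)$, define
\[
\bar x=E_s[x],\qquad v=E_s[(V-\tau)x],\qquad
t=f+E_s[k]-\tau\bar x,\qquad \omega=t+rq .
\]
Truthful utility is $U=v-\omega\ge0$. Incentive compatibility says that, for
every $\theta'\in\Theta$ and every plan in the contract of $\theta'$,
\begin{equation}\label{eq:IC}
E_s[Vx-k]-f(\theta')\le U(s,r)+rq(\theta').
\end{equation}
In particular, $U$ is nonincreasing in $r$. Fees may be negative. The
largest net subsidy available to cost type $r$ is
\[
g(r):=\sup_{\theta'\in\Theta}\bigl(-f(\theta')-rq(\theta')\bigr)^+ .
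\]
A bidder can always choose labels with $k=0$, so
\begin{equation}\label{eq:g}
U(s,r)\ge g(r),\qquad f(s,r)+rq(s,r)\ge-g(r).
\end{equation}

\subsection{High priors and subsidies}

In this subsection and the next, $\lambda\ge100$. By
Lemma~\ref{lem:scale}(iii), $\Pr(\mu_s\ge\tau)\le1/n$.

\begin{lem}\label{lem:high}
$E[t;\ \mu_s\ge\tau]\le15\rho$.
\end{lem}

\begin{proof}
We may assume $\tau\le b$. Fix $r$. For $s\in\mathcal S$, take the truthful
plan in the contract of $(s,r)$. Modify it on histories that are null under
$s$, so that $k\le b$ on all histories. This is possible by \eqref{eq:k}.
Let $\ell_s(s')$ be the utility from this contract and plan at prior
$s'\in[0,1]$ and cost type $r$. It is affine, with slope $d_s\in[-2b,2b]$.
Put
\[
H(s,r):=-\ell_s(0)=f+rq+E[k-ax\mid V=a].
\]
The posterior probability of $b$ is at most $T/b$. Thus \eqref{eq:k} gives
$E_s[k;V=b]\le E_s[T^2]/b$, and
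\[
t\le f+E_s[k]\le H+a-rq+E_s[T^2]/b .
\]
Distinguishing $T\le2\tau$ from $T>2\tau$, we have
\[
\frac{T^2}{b}\le2\tau+\frac4b\bigl((T-\tau)^+\bigr)^2
=2\tau+\frac8b\int_\tau^b(T-z)^+dz .
\]
Also $E_s[(T-z)^+]\le W_z+2rc$, while $16rc\le rq$ and $a\le R(1)\le\tau$.
Hence
\[
t\le H+3\tau+\frac8b\int_\tau^bW_z\,dz .
\]
On $\{\mu_s\ge\tau\}$, the second term contributes at most $3\rho$. The
third contributes at most $8\rho$, by Lemma~\ref{lem:scale}(ii) and
$\int_0^b\ln(b/z)\,dz=b$.

We bound the first term by the usual decomposition into posted prices. The
function $\bar U=\max\{0,\sup_{s\in\mathcal S}\ell_s\}$ is convex and
$2b$-Lipschitz on $[0,1]$. By incentive compatibility and participation,
$\ell_s$ supports it at $s$. Let $s_y$ be the Lebesgue measure of
$\{s'\in[0,1]:\bar U'(s')<y\}$. If $y\le d_s$, then $s_y\le s$. Since
$\bar U(0)\ge0$,
\[
H=sd_s-\bar U(s)\le\int_0^s\bigl(d_s-\bar U'(s')\bigr)ds'
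\le\int_{-2b}^{2b}s_y\mathbf 1\{s\ge s_y\}\,dy .
\]
Because $\mu_s\ge bs$, Lemma~\ref{lem:scale}(iii) with $z=\max\{\tau,bs_y\}$
gives $bs_y\Pr(s\ge s_y,\ \mu_s\ge\tau)\le\rho$. Thus $H$ contributes at
most $4\rho$ for each $r$.
\end{proof}

\begin{lem}\label{lem:subsidy}
$E[t;\ \mu_s<\tau,\ t\le g(r)]\le K\rho\ln L$.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to cost types at which many priors create surplus.}
Let
\[
S_r=\{s\in\mathcal S:\ \mu_s<\tau,\ v(s,r)-rq(s,r)\ge g(r)/2\},
\qquad \beta=F_s(S_r).
\]
The other priors with $\mu_s<\tau$ have mass at least $1/2-\beta$. By
\eqref{eq:g}, they have $t<-g(r)/2$. Conditional on $r$, the expectation in
the lemma is therefore at most $g(r)(3\beta/2-1/4)$. It is also at most
$g(r)$. Call $r$ \emph{active} if $\beta>1/6$. It suffices to bound
$E[g;\text{active}]$.

Active types have $g(r)\le2\tau$. Consider the at most $2L$ \emph{levels}
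$z=2^j\rho\le2\tau$, $j\ge0$. Then
\[
E[g;\text{active}]\le\rho+\sum_zz\Pr(r\text{ active},\ g(r)\ge z).
\]
For each level at which this probability is positive, choose an active $r_z$
with $g(r_z)\ge z$ such that $F_z:=F_r(r_z)$ is at least half the
probability. We must bound $\sum_zzF_z$. Levels with $zF_z<\rho/L$
contribute at most $2\rho$. Divide the others into at most $K\ln L$ classes,
so that distinct levels in a class differ by a factor of at least $400L$. We
show that each class contributes at most $K\rho$.

\emph{Step 2: a menu for one class.}
Independence, monotonicity of $W$ in $r$, and Lemma~\ref{lem:scale}(iii)
give
\[
F_s\{s:W(s,r_z)\ge y\}\le\frac{\rho}{yF_z}\le\frac{Lz}{y}.
\]
Let $S'_z$ consist of those $s\in S_{r_z}$ for which $W(s,r_z)<24Lz$ and
$W(s,r_{z'})<z/8$ at every lower level $z'$ of the class. Then
\[
F_s(S'_z)\ge\frac16-\frac1{24}-\sum_{z'<z}\frac{8Lz'}{z}
\ge\frac16-\frac1{24}-\frac1{25}>\frac1{12}.
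\]
For each level $z$ of the class, put in the menu every contract with
constant payment $z/4$ and $2r_zc(A)\le24Lz$.

Let $s\in S'_z$ and $r\le r_z$. The contract of $(s,r_z)$ has
$v\ge r_zq\ge4r_zc$. Thus \eqref{eq:W} gives $2r_zc\le W(s,r_z)<24Lz$. With
its payment replaced by $z/4$, this contract is in the menu, so
\[
u_1(s,r)\ge v-r_zq-z/4\ge z/4 .
\]
By \eqref{eq:W}, a contract of a lower level $z'$ gives at most
$z/8+24Lz'<z/5$. The supremum $u_1(s,r)$ is therefore approached by
contracts whose payment is at least $z/4$. Consequently
$u_{1/2}-u_1\ge z/8$ on $S'_z\times[0,r_z]$. Any sum of distinct levels is
at most twice its largest term. Lemma~\ref{lem:scale}(i) now gives
\[
\frac1{16}\sum_z\frac{zF_z}{12}\le E[u_{1/2}-u_1]\le\rho\ln2 .\qedhere
\]
\end{proof}

\subsection{Two substitutes for expensive learning}

Call a type \emph{regular} if
\[
\mu_s<\tau,\qquad r>0,\qquad t>\max\{\rho,\ g(r),\ \tau\bar x,\ W/L\}.
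\]
Under truthful play, a regular type satisfies
\begin{equation}\label{eq:reg}
\rho<t\le\omega\le v<\tau,\qquad v\le2Lt,\qquad
E_s[k]+(f+rq)^+\le3\omega .
\end{equation}
The first claim uses $U\ge0$ and $v\le\mu_s$. The second follows from
$W\ge v-2rc\ge v/2$. For the third, \eqref{eq:g} bounds the left side by
$E_s[k]+f+rq+g(r)=t+\tau\bar x+rq+g(r)$.

\subsubsection*{Collecting the learning expenditure}

\begin{lem}\label{lem:outlay}
$E[\omega;\ \reg]\le K(1+L/\ln\lambda)\rho$.
\end{lem}

\begin{proof}
For a regular type, put
\[
r^-=\frac{\omega}{8c},\qquad r^+=\frac{\tau}{2c},
\]
with both infinite if $c=0$. When learning is cheap, her experiment lottery
costs little for cost types below $r^-$ and is prohibitive above $r^+$. We
have $r^-\ge\lambda r/8$ and, by \eqref{eq:reg},
$r^-\le r^+\le4nr^-=e^Lr^-$.

\emph{Step 1: a random set of cost types.}
Partition the line into half-open cells of length $L$, with a uniformly
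random shift. Keep each cell independently with probability $1/2$. Let $Z$
be the set of positive numbers whose logarithms lie in kept cells. Call a
regular type \emph{good} if $r\in Z$ and $Z\cap(r^-,r^+)=\emptyset$.

If $c=0$, this has probability $1/2$. Otherwise, $(\ln r^-,\ln r^+)$ meets
at most two cells. Neither contains $\ln r$ if a cell boundary falls between
$\ln r$ and $\ln r^-$. Each regular type is thus good with probability at
least $\frac18\min\{1,\ln(\lambda/8)/L\}$. Since
$\ln(\lambda/8)\ge\frac12\ln\lambda$, it suffices to prove that, for each
fixed $Z$,
\begin{equation}\label{eq:good}
E[\omega;\text{good}]\le16\rho\ln12 .
\end{equation}

\emph{Step 2: representative cost types.}
Let $\nu$ be the restriction of $F_r$ to $Z$, and put $N(z)=\nu([0,z])$ for
$z\in[0,\infty]$. Since $\nu$ has no atoms, $N$ carries $\nu$ to Lebesgue
measure on $[0,N(\infty)]$. Good types have $N(r^-)=N(r^+)$. Almost every
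good type has $N(r)>0$, and so has an index $(j,d)$ of integers, with
$d\ge0$, defined by
\[
2^j\le N(r)<2^{j+1},\qquad 2^{j+d}\le N(r^-)<2^{j+d+1}.
\]
Fix $d$ and the parity of $j$. Let
\[
D_j(r)=\int\omega(s,r)\,
\mathbf 1\{(s,r)\text{ is good with index }(j,d)\}\,F_s(ds).
\]
Omit those $j$ for which $\int D_j\,d\nu=0$. For the others, $D_j$ vanishes
outside a set of $\nu$-measure at most $2^j$. We can therefore choose $r_j$
with $2^j\le N(r_j)<2^{j+1}$ and $\int D_j\,d\nu\le2^jD_j(r_j)$. These $r_j$
increase with $j$.

\emph{Step 3: the menu.}
For each remaining $j$ and each good type $(s,r_j)$ with index $(j,d)$,
offer her contract with payment $k+(f+r_jq)^+$. Fix one such type
$\theta=(s,r_j)$, and a cost type $r'$ with
\begin{equation}\label{eq:band}
2^{j+d-1}\le N(r')<2^{j+d}.
\end{equation}
Then $r'<r^-(\theta)$, so $2r'c(\theta)\le\omega(\theta)/4$. By
\eqref{eq:reg},
\[
u_{1/12}(s,r')\ge v(\theta)-\omega(\theta)/2=U(\theta)+\omega(\theta)/2 .
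\]

We claim that $u_1(s,r')\le U(\theta)$. By \eqref{eq:IC} for type
$(s,r_{j'})$, a contract with index $j'\ge j$ gives at most
$U(s,r_{j'})\le U(\theta)$. A contract with index $j'\le j-2$ comes from a
type $\theta'$ with $N(r^+(\theta'))<2^{j'+d+1}\le N(r')$. Hence
$r'>r^+(\theta')$ and $2r'c(\theta')>\tau>\mu_s$. That contract gives a
negative payoff, which proves the claim.

The sets \eqref{eq:band} are disjoint across $j$ and have $\nu$-measure
$2^{j+d-1}$. Independence of $s$ and $r'$, together with
Lemma~\ref{lem:scale}(i), gives
\[
\sum_j2^{j+d-2}D_j(r_j)\le\rho\ln12 .
\]
Thus $\sum_j\int D_j\,d\nu\le2^{2-d}\rho\ln12$. Summing over $d\ge0$ and the
two parities proves \eqref{eq:good}.
\end{proof}

\subsubsection*{Lowering winning probabilities}

\begin{lem}\label{lem:damage}
If $\lambda\ge100\sqrt L$ and $L^{-1/2}\le\gamma\le1$, then
\[
E[t;\ \reg,\ t\ge\gamma\omega]
\le K\rho\,\gamma^{-1/2}\ln(24/\gamma)\ln\lambda .
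\]
\end{lem}

\begin{proof}
\emph{Step 1: a weight that imitates the learning cost.}
Put $w_z(q')=\exp(-(q'/z)^2)$. Fix a regular type $\theta=(s,r)$ with
$t\ge\gamma\omega$, and write $\ell=rq$. Let $I$ be the compact interval of
those $z>0$ for which
\[
\xi:=\frac{r^2z^2}{2v}=\ell+\beta\sqrt{t\omega}
\quad\text{for some }\beta\in[1/2,1].
\]
On $I$ we have $\omega/2\le\xi\le2\omega$. Hence the interval
$\{\ln z:z\in I\}$ has length at least
$\frac12\cdot\frac{\sqrt{t\omega}/2}{2\omega}\ge\sqrt\gamma/8$. Also
$\beta^2\omega\le\ell+\beta t\le\xi$, so $(\xi-\ell)^2\le t\xi$.

Let $z\in I$ and $q'\ge0$, and put $\ell'=rq'$. Since
$U+\ell'=v+\ell'-\ell-t\le v\exp((\ell'-\ell-t)/v)$,
\[
\frac{w_z(q')(U+\ell')}{w_z(q)\,v}
\le\exp\Bigl(\frac1v\Bigl[\ell'-\ell-t-\frac{\ell'^2-\ell^2}{2\xi}\Bigr]\Bigr)
\le\exp\Bigl(\frac1v\Bigl[\frac{(\xi-\ell)^2}{2\xi}-t\Bigr]\Bigr)
\le e^{-t/(2v)} .
\]
The second inequality maximizes over $\ell'$. We have $e^{-y/2}\le1-y/3$ on
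$[0,1]$, and $\ell^2\le v\xi$. Therefore
\begin{equation}\label{eq:gauss}
w_z(q')(U+rq')\le w_z(q)(v-t/3),\qquad w_z(q)\ge e^{-1/2}.
\end{equation}

\emph{Step 2: a random menu.}
Let $\mathcal Z$ be a Poisson process on $(0,\infty)$ with intensity
$dz/(z\ln\lambda)$, and put
\[
w(q')=\inf\{w_z(q'):\ z\in\mathcal Z,\ z\ge q'/\lambda^3\}.
\]
For each $\theta'\in\Theta$, with $q'=q(\theta')$, offer her experiment
lottery with allocation $\frac12w(q')x$ and payment
$\frac12w(q')(k+f(\theta')^+)$. This menu does not depend on $\theta$. In
the definition of $2u_\varepsilon(\theta)$, the contract of $\theta'$ gives
\begin{equation}\label{eq:pay}
w(q')\,E_s\bigl[(V-\tau)x-\varepsilon(k+f(\theta')^+)\bigr]-4rc(\theta').
\end{equation}

Call $\theta$ \emph{matched} if $\mathcal Z$ meets $I$ and does not meet
$[q/\lambda^3,q\lambda^3]\setminus I$. These two events are independent, so
$\theta$ is matched with probability at least
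\begin{equation}\label{eq:match}
e^{-6}\bigl(1-e^{-\sqrt\gamma/(8\ln\lambda)}\bigr)
\ge\frac{e^{-6}\sqrt\gamma}{16\ln\lambda}.
\end{equation}

\emph{Step 3: the payoff of a matched type.}
Let $z$ be the smallest point of $\mathcal Z\cap I$, and first take
$\varepsilon=1$. If $q'\le\lambda^3z$, then $w(q')\le w_z(q')$, and
\eqref{eq:IC} bounds \eqref{eq:pay} by $w_z(q')(U+rq')$. If
$q'>\lambda^3z$, then
\[
rc(\theta')>\lambda^2rz=\lambda^2\sqrt{2v\xi}\ge\lambda^2t\ge W(\theta).
\]
In that case \eqref{eq:W} bounds \eqref{eq:pay} by
$W(\theta)-2rc(\theta')\le0$. By \eqref{eq:gauss},
\[
2u_1(\theta)\le w_z(q)(v-t/3).
\]

Now take $\varepsilon=\gamma/24$ and $\theta'=\theta$. Each point of
$\mathcal Z$ that is at least $q/\lambda^3$ either lies in $I$ or exceeds
$q\lambda^3$. Hence $w(q)\ge w_z(q)-\lambda^{-6}$. By \eqref{eq:reg} and the
hypotheses on $\lambda$ and $\gamma$,
\[
\varepsilon E_s[k+f^+]\le\frac t8,\qquad
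4rc\le\frac{4t}{\gamma\lambda}\le\frac t{25},\qquad
\lambda^{-6}v\le\frac t{100}.
\]
Therefore $2u_\varepsilon(\theta)\ge w_z(q)(v-t/8)-t/20$, and
\[
2\bigl(u_\varepsilon(\theta)-u_1(\theta)\bigr)
\ge\Bigl(\frac5{24}e^{-1/2}-\frac1{20}\Bigr)t\ge\frac t{16}.
\]
For almost every realization of $\mathcal Z$, Lemma~\ref{lem:scale}(i) thus
gives
\[
E[t;\ \reg,\ t\ge\gamma\omega,\ \text{matched}]\le32\rho\ln(24/\gamma).
\]
Average over $\mathcal Z$ and apply \eqref{eq:match}.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\lambda<100$, both bounds follow from Proposition~\ref{prop:bench},
since $L>2$. Let $\lambda\ge100$ and fix an admissible mechanism. Its
revenue is $\sum_iE[t_i+\tau\bar x_i]$, and $\sum_iE[\bar x_i]\le1$.

Consider a type with $r>0$ who is not regular and is covered by neither
Lemma~\ref{lem:high} nor Lemma~\ref{lem:subsidy}. She has
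\[
t\le\rho+\tau\bar x+\min\{W,\tau\}/L .
\]
By Lemma~\ref{lem:scale}(iii), $E[\min\{W,\tau\}]\le\rho(1+\ln n)\le\rho L$.
Since $n\rho=\tau=5R(1)$, revenue is at most
\begin{equation}\label{eq:total}
KR(1)\ln L+\sum_iE[t_i;\ \reg].
\end{equation}
Lemma~\ref{lem:outlay} and $t\le\omega$ give the bound
$K(\ln L+L/\ln\lambda)R(1)$.

It remains to prove the bound $K\sqrt L\,R(1)$. If $\ln\lambda\ge\sqrt L$,
it follows from the bound just proved. If $\lambda\le100\sqrt L$, it follows
from Proposition~\ref{prop:bench}. Otherwise put
$\gamma=\ln\lambda/\sqrt L\in[L^{-1/2},1]$. Lemmas~\ref{lem:outlay}
and~\ref{lem:damage} give
\begin{align*}
E[t;\ \reg]
&\le\gamma E[\omega;\ \reg]+E[t;\ \reg,\ t\ge\gamma\omega]\\
&\le K\rho\bigl(1+\sqrt L+\sqrt L\,\sqrt\gamma\ln(24/\gamma)\bigr)
\le K\rho\sqrt L .
\end{align*}
Substitute this into \eqref{eq:total}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
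\emph{Step 1: the environment.}
Let $a=0$, $b=1$, and $Y=\{+,-\}$. Under $\pi^0$ the two signals are equally
likely. Experiments $\pi^1$ and $\pi^2$ both give $+$ surely when $V=1$, and
\[
\pi^1(+\mid0)=\frac1n,\quad C(\pi^1)=1,\qquad
\pi^2(+\mid0)=\frac1{2n},\quad C(\pi^2)=8^J .
\]
Put $\lambda=16^J$ and, for $j=1,\dots,J$,
\[
s_j=n^{-2}\,2^{7J(j-J)},\qquad c_j=8^{J-j},\qquad
r_j=\frac{s_j}{16\lambda c_j},\qquad G_j=2^{j-J-1}.
\]
Then $2r_j<s_j$, and $r_{j+1}/s_j=8^{j+1}/16>1$ for $j<J$. Choose $F_r$,
with a continuous positive density, so that
\[
F_r(r_j)=\tfrac34G_j,\qquad F_r(2r_j)=G_j,\qquad
F_r(s_j)=\bigl(1+\tfrac1{4J}\bigr)G_j .
\]
This is possible because the prescribed points and values are strictly
increasing and lie in $(0,1)$. Give prior $s_j$ probability
$\kappa/(s_jG_j)$, where $\kappa$ is the normalizing constant. Then
$2^{-J-1}s_1\le\kappa\le2^{-J}s_1$. Since $n\ge2^{7J^2}$,
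\begin{equation}\label{eq:kappa}
J\kappa\le s_1,\qquad s_J\le n\kappa .
\end{equation}

\emph{Step 2: revenue when learning is expensive.}
Let contract $j$ be a lottery over $\{\pi^1,\pi^2\}$ with expected base cost
$c_j$, an option with strike $z=ns_1/8$, and a fee $s_j/4$. With $\eta=1/2$,
types maximize $E_s[Vx-h]-2\lambda rc(A)$.

Consider type $(s_j,r)$ with $r_j\le r\le2r_j$. A positive signal has
probability at most $2/n$. Exercising contract $j$ after that signal thus
gives at least $s_j-s_1/4-s_j/4-s_j/4>0$. A contract $j'<j$ has
$2\lambda rc_{j'}\ge s_j$ and gives a negative payoff. She therefore chooses
a contract with index at least $j$, and pays at least $s_j/4$. Such types
have probability $\kappa/(4s_j)$, and all payments are nonnegative. Hence
$m\ge J\kappa/16$. Lemma~\ref{lem:menu}(ii) and \eqref{eq:kappa} give
\[
R(\lambda)\ge nJ\kappa/32 .
\]

\emph{Step 3: revenue when learning is cheap.}
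Fix a mechanism admissible at $1$ and a bidder. We use the contracts of
Appendix~\ref{app:interim}. Both signals always have positive probability,
and every posterior is at most $2ns_J=2/n$. By \eqref{eq:k}, the surcharges
of both labels lie in $[0,2/n]$ for every experiment assigned with positive
probability. We divide the types with prior $s_j$ into three groups.

First, choose any types $\theta_j=(s_j,\tilde r_j)$ with
$\tilde r_j\le2r_j$, one for each $j$. Let $\bar P_j$ be the expected
payment of $\theta_j$, and let $X_j$ be her probability of winning given
$V=1$. Every experiment costs her at most $2r_j8^J\le2^{-J}s_j$. Suppose
that $j\ge2$ and that she reports $\theta_{j-1}$ and then her true signal.
Given the experiment, her probability of signal $+$ differs from that of
$\theta_{j-1}$ by at most $s_j$. Her expected payment is thus at most
$\bar P_{j-1}+2s_j/n$. Participation gives
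$\bar P_{j-1}\le s_{j-1}\le2^{-J}s_j$. Incentive compatibility therefore
implies
\[
\bar P_j/s_j\le X_j-X_{j-1}+3\cdot2^{-J}.
\]
With $X_0=0$, this also holds for $j=1$, by participation. Summing gives
$\sum_j\bar P_j/s_j\le1+3J2^{-J}\le3$. Now draw each $\tilde r_j$ from $F_r$
conditioned on $[0,2r_j]$ and take expectations. The set
$\{s_j\}\times[0,2r_j]$ has probability $\kappa/s_j$, so the first group
contributes at most $3\kappa$ per bidder.

Second, types with $2r_j<r\le s_j$ have probability $\kappa/(4Js_j)$ and pay
at most $s_j$. Over all $j$, they contribute at most $\kappa/4$ per bidder.

Third, if $r>s_j$, an informative experiment costs more than the bidder's
entire expected value $s_j$. By participation, she pays at most $s_j$ times
the probability that she receives $\pi^0$ and wins. Over all bidders, this
group contributes at most $s_J\le n\kappa$.

Thus $R(1)\le5n\kappa$ and $R(\lambda)\ge(J/160)R(1)$. For the last claim of
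the theorem, take $J=\lfloor\sqrt{(\log_2n)/7}\rfloor$ when this is at least
$2$, and use $\Gamma_n\ge1$ otherwise.
\end{proof}

\subsection{The two-prior example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Expensive learning.}
Let $\lambda=1/\delta$ and $\eta=1-4n\delta$. Offer an option on the test
with strike $1/2-\sqrt\delta$, and an option on $\pi^0$ with strike
$1-\sqrt\delta$. A pessimist exercises only after a positive test, which has
probability $\delta(2-\delta)$. Hence $\alpha\le4\delta$, and
Lemma~\ref{lem:menu}(i) applies with $n'=n$.

A low-cost pessimist obtains at least $2\eta\delta^{3/2}-\delta^2>0$ from
the test, and pays $(1-o(1))\delta$. A low-cost optimist pays $1/2-o(1)$.
For a high-cost optimist the test costs at least $1$, so she pays
$1-\sqrt\delta$. Thus
\[
m\ge\Bigl(\frac12+\frac32\Bigl(\frac14+\frac12\Bigr)-o(1)\Bigr)\delta
=\Bigl(\frac{13}8-o(1)\Bigr)\delta .
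\]

\emph{Cheap learning.}
Fix a mechanism admissible at $1$ and a bidder, and put
$u=\min\{1,U(1,2\delta)\}$. Take any pessimistic type. Given $V=1$, let
$X^0$ be her probability of receiving $\pi^0$ and winning, and let $X^1$ be
her probability of being tested and winning. Conditional on being tested,
write $(x_\pm,h_\pm)$ for the interim allocations and payments of the two
labels. Truthful reporting of $+$ requires $h_+-h_-\le x_+/(2-\delta)$.

Let type $(1,2\delta)$ imitate her and report signals truthfully.
Conditional on the test, the imitator's payoff before learning costs exceeds
the pessimist's by
\[
(1-\delta)x_+-(1-\delta)^2(h_+-h_-)\ge x_+/2-2\delta .
\]
Conditional on $\pi^0$, the excess is $1-\delta$ times the winning
probability. The pessimist's payoff before learning costs is nonnegative,
and the imitator's learning cost is at most $2\delta$. Since also
$X^0+X^1\le1$, we obtain
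\[
X^0+X^1/2\le u+4\delta .
\]

By participation, a low-cost pessimist pays at most
$\delta(X^0+X^1)\le\delta(2u+8\delta)$. For a high-cost pessimist the test
costs at least her expected value, so she pays at most
$\delta X^0\le\delta(u+4\delta)$. An optimist with $r\le2\delta$ has utility
at least $u$ and pays at most $1-u$. Costs that are neither low nor high
have probability $\delta$. Those types pay at most $s$ and contribute
$O(\delta^2)$. The bidder's expected payment is therefore at most
\[
\delta\Bigl(u+\frac u2+\frac32(1-u)\Bigr)+O(\delta^2)
=\frac32\delta+O(\delta^2),
\]
uniformly over mechanisms.
\end{proof}

\end{document}
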